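\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}

\begin{document}

\title{Gradual Unfreezing Attains the Optimal Parameter Update Magnitudes in Continual Linear Regression over Any Number of Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continual learner must decide how many parameters to update, and which ones. He, Bai and Yang studied this question for two linear regression tasks and one prescribed trainable block. We treat any number of tasks and let the trainable set change arbitrarily from task to task. Features are Gaussian, and the tasks are exchangeable and satisfy a second-moment condition; this covers the generalization error of arbitrary tasks in random order. We show that a scalar recursion bounds the error of every prescribed freezing schedule from below. When the parameters admit a common ranking, as they always do under isotropic task drift, gradual unfreezing attains the bound exactly, in finite dimension and at all horizons at once. Without any ranking, some interpolating schedule beats full fine-tuning if and only if freezing one parameter for one task does. With spare capacity, the optimal interpolating schedule releases asymptotically $n/2$ parameters per task of $n$ samples. After $M$ tasks its excess error is smaller than that of the best fixed interpolating set by a factor asymptotic to $(\ln M)/4$. We also correct the two-task formula, which omits a term that can reverse its conclusion.
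\end{abstract}

\begin{IEEEkeywords}
Continual Learning, Learning Theory, Parameter Freezing, Gradual Unfreezing.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{continual} learner receives tasks one at a time and fits each of them without the earlier data. Fitting a new task can damage what was learned before \cite{mccloskey}. A simple way to control this effect is to freeze some parameters. The number left trainable is called the \emph{update magnitude}.

He, Bai and Yang \cite{he} analyze this choice for two linear regression tasks. They compare frozen training, which updates one block of parameters, with initialized training, which updates all of them. Their Theorem~IV.4 places the optimal size of the trainable block at
\begin{equation}\label{eq:he}
\frac{(n+1)(\xi+\sqrt{\xi\eta})}{\xi-\eta}=\frac{n+1}{1-\sqrt{\eta/\xi}},\qquad \xi>\eta>0 .
\end{equation}
Here $n$ is the sample size, $\xi$ measures the error that training can remove, and $\eta$ measures noise. Their Theorem~IV.6 gives a condition for frozen training to forget less than initialized training.

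A longer task sequence makes the problem much harder. Each update redistributes error among the trained parameters, and the error of the frozen parameters acts as label noise in later updates. The state is therefore a vector with one entry per parameter, and there are exponentially many schedules. Should the trainable set stay fixed, rotate, shrink or grow? Can a poor choice on one task pay off later? When does any freezing schedule beat initialized training? Our contributions are as follows.

\begin{itemize}
\item We prove a lower bound for all time-varying freezing schedules and every number of tasks. Under a ranking condition, one explicit schedule of growing trainable sets attains it at every horizon. Theorem~\ref{thm:main} treats the interpolating regime of \cite{he}, and Theorem~\ref{thm:all} also allows trainable sets smaller than the sample size.
\item We give a necessary and sufficient condition for some interpolating schedule to beat initialized training. It involves a single parameter and does not depend on the horizon (Theorem~\ref{thm:iff}).
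\item We find the growth rate of the optimal magnitude and the sharp logarithmic cost of keeping it fixed (Corollary~\ref{cor:growth}).
\item For an arbitrary task sequence, we find the best fixed trainable set by sorting (Proposition~\ref{prop:fixed}). This contains the setting of \cite{he} and corrects the constants in \eqref{eq:he}.
\end{itemize}

\section{Previous Research}

\emph{Empirical Research on Freezing.} Forgetting is often reduced by penalizing the movement of important parameters \cite{ewc} or by masking their updates \cite{hat}. Scores for choosing the frozen parameters are compared in \cite{aguilar}. Howard and Ruder \cite{howard} introduced gradual unfreezing as a fine-tuning heuristic, and we use their name for it.

\emph{Theoretical Research on Freezing.} The risk of regression on a subset of Gaussian features is classical \cite{breiman,belkin}. Dar and Baraniuk \cite{dar} and Ju et al.\ \cite{ju} analyze transfer between two tasks with frozen coordinates. The moment calculation in our Lemma~\ref{lem:step} is of the kind used in these works, and we claim no novelty for it. Hiratani \cite{hiratani} studies gating for two tasks. Lin et al.\ \cite{lin} give exact errors for any number of tasks under initialized training.

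A parallel line of work controls updates by regularization \cite{zhao}. Karpel et al.\ \cite{karpel} show that the best fixed ridge strength has order $M/\ln M$. Karpel and Soudry \cite{ks} obtain the corresponding law for the step size. They also compute the high-dimensional limit of the error under diagonal regularization with a single teacher, and characterize when isotropic regularization is optimal. Our Theorem~\ref{thm:iff} answers the analogous question for freezing, which their spectrally bounded penalties exclude.

Choosing each step to minimize the next error is an old idea. It appears in step-size schedules for the Kaczmarz method \cite{marshall}, and in adaptive filtering for gain allocation \cite{wagner} and for growing the filter length under an exponentially decaying response \cite{gu}. Partial updates of adaptive filters are studied in \cite{dogancay}, and convergence rates for randomized progressive training in \cite{szlendak}.

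When the state is a vector, a sequence of best single steps need not be a best schedule. To our knowledge, no earlier work identifies an optimal freezing schedule over several tasks. The new ingredient is Lemma~\ref{lem:barrier}. It shows that earlier updates, however they are chosen, cannot make a set of parameters accurate enough for freezing it to beat the scalar recursion.

\section{Problem Setup}

The model has $K$ parameters. It starts at a checkpoint $\theta_0$, and the old task has true parameter $w_0\in\mathbb R^K$. It then meets $M$ new tasks
\[
y_k=X_k^\top w_k+\varepsilon_k,\qquad k=1,\dots,M,
\]
where $X_k\in\mathbb R^{K\times n}$ has independent standard Gaussian entries and $\varepsilon_k\sim\mathcal N(0,\sigma^2I_n)$. The tuple $(\theta_0,w_0,\dots,w_M)$ may be random, with finite second moments. This tuple and all the $X_k$ and $\varepsilon_k$ are mutually independent. We assume $n\ge2$ and $K\ge n+3$, and write $N=n+1$.

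Let $\theta_k$ be the model after task $k$. Its expected forgetting is
\begin{equation}
\F_k=\E\|\theta_k-w_0\|^2-\E\|\theta_0-w_0\|^2 .
\end{equation}
The quantity optimized in \cite{he} is $\F_1$. If we instead take $w_0=\frac1M\sum_{j=1}^Mw_j$, then $\F_M$ differs from the generalization error $\frac1M\sum_{j=1}^M\E\|\theta_M-w_j\|^2$ by a constant that does not depend on the training rule. One analysis therefore covers both metrics.

The problem enters through its \emph{profile}, defined for each coordinate $i$ by
\begin{equation}
\xi_{0,i}=\E(\theta_{0,i}-w_{0,i})^2-\E(w_{1,i}-w_{0,i})^2,\qquad
\eta_{0,i}=\E(\theta_{0,i}-w_{1,i})^2 .
\end{equation}
The first quantity is the error removed by moving coordinate $i$ to its value in the new task. The second is the noise that this coordinate causes if it is frozen. Our results on time-varying schedules use the following assumption.

\textbf{Assumption A.} We have $M\ge2$, and the law of $(\theta_0,w_0,w_1,\dots,w_M)$ is invariant under permutations of $w_1,\dots,w_M$. With $d_i=\E(w_{1,i}-w_{2,i})^2$,
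\begin{equation}\label{eq:A}
|\xi_{0,i}|\le\eta_{0,i}\le\xi_{0,i}+\frac{K}{K-n}\,d_i\qquad\text{for all }i.
\end{equation}

It holds in three standard models. Put $g_i=\E(\theta_{0,i}-w_{0,i})^2$.
\begin{itemize}
\item[(E1)] \emph{Drift around the old task.} Here $w_k=w_0+\zeta_k$, where the $\zeta_k$ are i.i.d., centered and independent of $(\theta_0,w_0)$, with arbitrary coordinate variances $\nu_i$. Then $\xi_0=g-\nu$, $\eta_0=g+\nu$ and $d=2\nu$.
\item[(E2)] \emph{Arbitrary tasks in random order.} Any $M$ fixed vectors arrive in a uniformly random order independent of $\theta_0$, and $w_0$ is their mean. If $\nu_i$ are their empirical coordinate variances, then $\xi_0=g-\nu$, $\eta_0=g+\nu$ and $d=2\nu M/(M-1)$.
\item[(E3)] \emph{Independent tasks.} The vectors $w_0,\dots,w_M$ are i.i.d.\ with arbitrary mean and equal coordinate variances, and $\theta_0$ is the minimum-norm interpolator of $n_0\le n$ samples of task $0$. We verify \eqref{eq:A} for this model after Lemma~\ref{lem:step}.
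\end{itemize}

We call the profile \emph{ranked} if, after renumbering the coordinates, both $\eta_{0,i}$ and $\xi_{0,i}+\eta_{0,i}$ are nonincreasing in $i$. In (E1) and (E2), this says that $g$ and $g+\nu$ are ordered alike. It holds for every $g$ when the $\nu_i$ are equal, and it always holds in (E3).

Note: We write $[s]=\{1,\dots,s\}$ and $S^c=[K]\setminus S$. For a vector $x$, we write $x_S$ for its restriction to $S$ and $x(S)=\sum_{i\in S}x_i$.

\section{Gradual Unfreezing vs Frozen and Initialized Training}

We first define the training rules and compute the effect of one update. This determines the best fixed trainable set. We then find the optimal time-varying schedule, compare it with initialized training, and finally admit small trainable sets.

\textbf{Training Rule A (Frozen Training).} Task $k$ has a trainable set $S_k\subseteq[K]$. The increment $\theta_k-\theta_{k-1}$ is the minimum-norm minimizer of $\|y_k-X_k^\top(\theta_{k-1}+\Delta)\|^2$ over vectors $\Delta$ supported on $S_k$.

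\textbf{Training Rule B (Initialized Training).} This is Rule A with $S_k=[K]$ for all $k$.

\textbf{Training Rule C (Gradual Unfreezing).} This is Rule A with $S_1\subseteq S_2\subseteq\dots\subseteq S_M$.

A \emph{schedule} is a deterministic sequence $(S_1,\dots,S_M)$. It may be chosen with full knowledge of the law of the problem. A set is \emph{interpolating} if it has at least $n+2$ elements, in which case the task is fitted exactly. It is \emph{small} if it has at most $n-2$ elements. We exclude the three remaining sizes, for which the update has infinite variance when $\sigma>0$. A schedule is interpolating if all its sets are.

For a set of size $s$, define
\begin{equation}
(a_s,b_s,\lambda_s)=
\begin{cases}
\Big(\dfrac ns,\ \dfrac{n}{s-N},\ \dfrac{n(s-n)}{(s-1)(s+2)}\Big),& s\ge n+2,\\[3mm]
\Big(1,\ \dfrac{s}{n-1-s},\ 0\Big),& s\le n-2,
\end{cases}
\qquad \mu_s=1-a_s-\lambda_s .
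\end{equation}
We omit the subscript when the size is clear. For $s\ge n+2$, the bounds $s^2\le(s-1)(s+2)\le s(s+1)$ give
\begin{equation}\label{eq:lam}
\frac{n(s-N)}{s^2}\le\lambda_s\le a_s(1-a_s)\le a_s\le b_s .
\end{equation}
In particular $0\le\mu_s\le1$ for all sizes. The next lemma describes one update in terms of $e_{k,i}(v)=\E(\theta_{k,i}-v_i)^2$.

\begin{lemma}\label{lem:step}
Let $v$ be any of $w_0,\dots,w_M$, let $s=|S_k|$, and put $\eta=e_{k-1}(w_k)$. For $i\in S_k$,
\begin{align}
e_{k,i}(v)&=(1-a)\,e_{k-1,i}(v)+a\,\E(w_{k,i}-v_i)^2-\lambda\eta_i+\tau_k,\label{eq:step}\\
\text{where}\quad s\,\tau_k&=\lambda\,\eta(S_k)+b\big(\sigma^2+\eta(S_k^c)\big).\label{eq:tau}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:step}. The terms containing $\lambda$ cancel when summed over $S_k$. They move error from some trained coordinates to others.

Suppose, as in \cite{he}, that $\theta_0$ is the minimum-norm interpolator of $n_0\le K-2$ samples of task $0$ with noise variance $\sigma_0^2$. Put
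\[
r=1-\frac{n_0}{K},\qquad \kappa=\frac{n_0(K-n_0)}{(K-1)(K+2)},\qquad
\ell=\frac1K\Big(\kappa\|w_0\|^2+\frac{n_0\sigma_0^2}{K-n_0-1}\Big).
\]
Applying Lemma~\ref{lem:step} to one full update from zero gives, conditionally on the true parameters,
\begin{equation}\label{eq:check}
e_{0,i}(v)=rv_i^2+(1-r)(w_{0,i}-v_i)^2-\kappa w_{0,i}^2+\ell .
\end{equation}
In (E3), with mean $\bar w$ and common variance $\nu$, this yields $\xi_{0,i}=g_i-2\nu$, $\eta_{0,i}=g_i+2(1-r)\nu$ and $d_i=2\nu$. Also $g_i=(r-\kappa)(\bar w_i^2+\nu)+\E\ell\ge r\nu$, because $\kappa\le r$ and $\E\ell\ge\kappa\nu$. Together with $2-r\le K/(K-n)$, this proves \eqref{eq:A}.

We now treat a fixed trainable set. This needs no assumption on the tasks.

\begin{proposition}\label{prop:fixed}
For an arbitrary task sequence and $S_1=\dots=S_M=S$,
\begin{equation}\label{eq:fixed}
\F_M=\sum_{k=1}^M(1-a)^{M-k}\Big\{a\sum_{i\in S}\big[\E(w_{k,i}-w_{0,i})^2-g_i\big]+b\Big[\sigma^2+\sum_{i\notin S}e_{0,i}(w_k)\Big]\Big\}.
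\end{equation}
Among sets of size $s$, this is minimized by the $s$ coordinates with the largest scores
\[
\sum_{k=1}^M(1-a_s)^{M-k}\big\{a_s\big[g_i-\E(w_{k,i}-w_{0,i})^2\big]+b_s\,e_{0,i}(w_k)\big\}.
\]
Comparing these sets over all $s$ gives the global optimum among fixed sets.
\end{proposition}

\begin{proof}
Sum \eqref{eq:step} over $i\in S$ with $v=w_0$. The coordinates outside $S$ keep their initial values. Unrolling the resulting scalar recursion and using $1-(1-a)^M=a\sum_k(1-a)^{M-k}$ gives \eqref{eq:fixed}. For a given size, \eqref{eq:fixed} is a constant minus the sum of the scores over $S$.
\end{proof}

\begin{corollary}\label{cor:two}
Let $M=1$ and let $\theta_0$ be as in \eqref{eq:check}. Suppose that $w_0,w_1$ are deterministic and supported on two disjoint blocks $U$ and $Q$, with restrictions $u_0,u_1$ and $q_0,q_1$. Every interpolating set with $Q\subseteq S\subseteq U^c$ and $|S|=s$ satisfies
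\begin{align}
\F_1&=-\frac{n\xi}{s}+\frac{n\eta}{s-N}-2n\ell,\label{eq:two}\\
\xi&=(r-\kappa)\|q_0\|^2-\|q_1-q_0\|^2,\notag\\
\eta&=\sigma^2+r\|u_1\|^2+(1-r)\|u_1-u_0\|^2-\kappa\|u_0\|^2+(K-N)\ell .\notag
\end{align}
If $\xi>\eta>0$, the best size is an integer neighbor of \eqref{eq:he}, clipped to the feasible range. If $\xi\le\eta$, the largest feasible size is best.
\end{corollary}

\begin{proof}
Insert \eqref{eq:check} in \eqref{eq:fixed}. The terms containing $\ell$ sum to $-as\ell+b(K-s)\ell=b(K-N)\ell-2n\ell$, which gives \eqref{eq:two}. We have $\eta=\sigma^2+\sum_{i\notin S}e_{0,i}(w_1)+(s-N)\ell\ge0$. The derivative of \eqref{eq:two} in $s$ has the sign of $\xi(1-N/s)^2-\eta$, and both claims follow.
\end{proof}

\begin{remark}
Lemma~IV.3 of \cite{he} is \eqref{eq:two} with $\kappa$ replaced by zero, in $\ell$ as well. It therefore omits the error that the first update moves between the blocks, and this can reverse the comparison. Take $K=20$, $n_0=n=10$, no noise, $u_0=u_1=0$, and $q_0=q_1$ a unit vector on $12$ coordinates. Initialized training has $\F_1=-1/4$. For $s=12$, the formula of \cite{he} gives $-5/12$, whereas the true value is $-\frac5{12}+\frac{13}{3}\cdot\frac{50}{209}\approx0.62$.
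\end{remark}

We turn to time-varying schedules. Define $(\xi_k,\eta_k)$ from $(\xi_{k-1},\eta_{k-1})$ by leaving the coordinates outside $S_k$ unchanged and setting
\begin{equation}\label{eq:rec}
\xi_{k,i}=(1-a)\xi_{k-1,i}-\lambda\eta_{k-1,i}+\tau_k,\qquad
\eta_{k,i}=\mu\,\eta_{k-1,i}+a\,d_i+\tau_k\qquad(i\in S_k).
\end{equation}
Here $\tau_k$ is given by \eqref{eq:tau} with $\eta=\eta_{k-1}$. Write $\Xi_k=\xi_k([K])$.

\begin{lemma}\label{lem:dyn}
Under Assumption A, every schedule satisfies $\F_k=\Xi_k-\Xi_0$, $|\xi_{k,i}|\le\eta_{k,i}$, and
\begin{equation}\label{eq:total}
\Xi_k=(1-a)\Xi_{k-1}+b\sigma^2+\sum_{i\notin S_k}\big(a\xi_{k-1,i}+b\eta_{k-1,i}\big).
\end{equation}
Moreover, for every $\phi\in[0,\frac12]$, the vectors $p_k=\phi\xi_k+(1-\phi)\eta_k$ satisfy
\begin{equation}\label{eq:p}
0\le p_k\le\eta_k,\qquad p_{k,i}\ge\mu\,p_{k-1,i}+\tau_k\quad\text{for }i\in S_k .
\end{equation}
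\end{lemma}

\begin{proof}
By exchangeability, $e_{k-1}(w_{k+1})=e_{k-1}(w_k)$, and $\E(w_{k,i}-w_{0,i})^2$ does not depend on $k\ge1$. Apply \eqref{eq:step} with $v=w_{k+1}$ and with $v=w_0$. By induction, $\eta_k=e_k(w_{k+1})$ for $k<M$, and $\xi_{k,i}=e_{k,i}(w_0)-\E(w_{1,i}-w_{0,i})^2$ for $k\le M$. Hence $\F_k=\Xi_k-\Xi_0$. Summing \eqref{eq:rec} gives \eqref{eq:total}.

Put $h_k=\eta_k-\xi_k$. On $S_k$ we have $h_{k,i}=(1-a)h_{k-1,i}+ad_i$, so the bounds $0\le h_{k,i}\le Kd_i/(K-n)$ persist. Since $\lambda\le a(1-a)\le a(1-n/K)$, they give $\lambda h_{k-1,i}\le ad_i$. Therefore, on $S_k$,
\[
\xi_{k,i}+\eta_{k,i}=\mu(\xi_{k-1,i}+\eta_{k-1,i})-\lambda h_{k-1,i}+ad_i+2\tau_k
\ge\mu(\xi_{k-1,i}+\eta_{k-1,i})+2\tau_k .
\]
Thus $\xi_k+\eta_k\ge0$ persists too, and \eqref{eq:p} holds for $\phi=\frac12$. It holds for $\phi=0$ by \eqref{eq:rec}, and hence for every $\phi$ in between.
\end{proof}

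Equation \eqref{eq:total} would be a closed scalar recursion if the frozen coordinates still had their initial profile. This suggests defining
\begin{equation}\label{eq:Psi}
\Psi(z,S)=(1-a)z+b\sigma^2+\sum_{i\notin S}\big(a\xi_{0,i}+b\eta_{0,i}\big),\qquad
\psi(z)=\min_{|S|\ge n+2}\Psi(z,S).
\end{equation}
A general schedule can, however, train some coordinates first and freeze them once their errors have fallen. The sum in \eqref{eq:total} may then be smaller than the sum in \eqref{eq:Psi}. The following lemma shows that this saving is never enough to beat $\psi$. For real $t>N$ put $\phi(t)=(t-N)/(2t-N)$. This function is increasing with values in $(0,\frac12)$, and $\phi(s)=a_s/(a_s+b_s)$ for interpolating sizes.

\begin{lemma}\label{lem:barrier}
Let Assumption A hold. Let $S_k$ be interpolating with size $s$, the earlier sets being interpolating or small. Let $z\le\min_{l<k}\Xi_l$, and put $p_l=\phi(s)\xi_l+(1-\phi(s))\eta_l$. Then there is $m\ge0$ such that
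\begin{gather}
(1-a_s)z+b_s\sigma^2+(a_s+b_s)\sum_{i\notin S_k}\min(p_{k-1,i},m)\ge\psi(z),\label{eq:bar1}\\
\tau_k\ge a_s(a_s+\lambda_s)\,m .\label{eq:bar2}
\end{gather}
\end{lemma}

\begin{proof}
Put $\gamma=(z-\psi(z))/n$ and, for $N<j\le K$,
\[
H(j)=\phi(j)(z-\gamma j)-\frac{j\sigma^2}{2j-N}.
\]
This function satisfies
\begin{equation}\label{eq:H}
(1-a_j)z+b_j\sigma^2+(a_j+b_j)H(j)=\psi(z).
\end{equation}
So \eqref{eq:bar1} says that its sum is at least $H(s)$. If $H(s)\le0$, take $m=0$. From now on assume $H(s)>0$.

\emph{Step 1: the choice of $m$.} For $0\le j\le K$, let $T(j)$ be the sum of the $K-j$ smallest entries of $p_0$. The sequence $T$ is nonnegative and convex, and $T(K)=0$. For $j\ge s$, the inequalities $\phi(j)\ge\phi(s)$ and $\xi_0\le\eta_0$ give $a_j\xi_0+b_j\eta_0\le(a_j+b_j)p_0$. The definition of $\psi$ and \eqref{eq:H} then give
\begin{equation}\label{eq:TH}
T(j)\ge H(j)\qquad(s\le j\le K).
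\end{equation}
In particular $s<K$. Set
\[
m=\max_{s<j\le K}\frac{H(s)-T(j)}{j-s}>0,\qquad L=s+\frac{H(s)}m,
\]
and let $t$ attain the maximum. The convex sequence $T(j)-m(L-j)$ is nonnegative for $j\ge s$ and vanishes at $t>s$. By convexity it is nonnegative for $j<s$ as well. Thus
\begin{equation}\label{eq:line}
T(j)+mj\ge mL\qquad(0\le j\le K).
\end{equation}
Also $L\ge t>N$, because $m(L-t)=T(t)\ge0$.

Since $H(s)>0$, we have $z/s-\gamma>0$, and therefore
\[
\frac{H(s)}s\le\phi(t)\Big(\frac zs-\gamma\Big)-\frac{\sigma^2}{2t-N}
=\frac{H(t)}t+\phi(t)\,z\,\frac{t-s}{st}.
\]
Combining this with \eqref{eq:TH} gives
\[
mL=\frac{tH(s)-sT(t)}{t-s}\le\frac{tH(s)-sH(t)}{t-s}\le\phi(t)z .
\]
Hence $z>0$ and $mL\le\phi(L)z$, which is equivalent to
\begin{equation}\label{eq:room}
z-mL\ge\frac{mL^2}{L-N}.
\end{equation}

\emph{Step 2: an invariant.} Let $\Phi_l=\sum_i\min(p_{l,i},m)$. We claim that $\Phi_l\ge mL$ for $0\le l\le k$. For $l=0$, apply \eqref{eq:line} with $j$ equal to the number of entries of $p_0$ that exceed $m$.

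Suppose the claim holds for $l-1$. An empty $S_l$ changes nothing, so let $j=|S_l|\ge1$ and $J=\min(j,L)$. In this step $a,b,\lambda,\mu$ refer to the size $j$. Every summand of $\Phi_{l-1}$ lies in $[0,m]$, so
\begin{equation}\label{eq:out}
\eta_{l-1}(S_l^c)\ge\sum_{i\notin S_l}\min(p_{l-1,i},m)\ge m(L-J).
\end{equation}
We first show that
\begin{equation}\label{eq:inject}
j\tau_l\ge(a+\lambda)\,mJ .
\end{equation}
If $S_l$ is small, then $J=j$ and $j\tau_l\ge jm(L-j)/(n-1-j)\ge jm$, as required.

If $S_l$ is interpolating, we use $\eta_{l-1}([K])\ge\Xi_{l-1}\ge z$, \eqref{eq:out} and $b\ge\lambda$ to get $j\tau_l\ge\lambda z+(b-\lambda)m(L-J)$. By \eqref{eq:lam} and \eqref{eq:room},
\[
j\tau_l-\lambda mJ\ \ge\ \lambda(z-mL)+bm(L-J)\ \ge\ nm\Big[\frac{j-N}{L-N}\cdot\frac{L^2}{j^2}+\frac{L-J}{j-N}\Big].
\]
For $j\ge L$ the bracket is at least $L/j$, since $(j-N)/j\ge(L-N)/L$. For $j<L$ it is at least $\frac{j-N}{L-N}+\frac{L-j}{L-N}=1$. In both cases the right side is at least $nmJ/j=amJ$. This proves \eqref{eq:inject}.

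By \eqref{eq:p} and \eqref{eq:inject}, every $i\in S_l$ satisfies
\[
p_{l,i}\ge\mu\min(p_{l-1,i},m)+(1-\mu)\,mJ/j .
\]
The right side is at most $m$, so it also bounds $\min(p_{l,i},m)$ from below. Sum over $S_l$, add the unchanged coordinates, and use \eqref{eq:out}:
\[
\Phi_l\ge\mu\Phi_{l-1}+(1-\mu)\Big[\sum_{i\notin S_l}\min(p_{l-1,i},m)+mJ\Big]\ge mL .
\]
This proves the claim.

\emph{Step 3: conclusion.} Take $l=k$. The sum in \eqref{eq:out} is at least $m(L-s)=H(s)$, which gives \eqref{eq:bar1}. Since $\min(s,L)\ge n$, inequality \eqref{eq:inject} gives \eqref{eq:bar2}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption A hold, and define $z_0=\Xi_0$ and $z_k=\psi(z_{k-1})$.
\begin{enumerate}
\item[(i)] Every interpolating schedule satisfies $\F_k\ge z_k-z_0$ for all $k\le M$.
\item[(ii)] Suppose that the profile is ranked. Let $s_k$ be the largest minimizer, over $n+2\le s\le K$, of
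\begin{equation}\label{eq:sk}
\Psi(z_{k-1},[s])=z_{k-1}-\frac ns\Big(z_{k-1}-\sum_{i>s}\xi_{0,i}\Big)+\frac{n}{s-N}\Big(\sigma^2+\sum_{i>s}\eta_{0,i}\Big).
\end{equation}
Then $s_1\le s_2\le\dots\le s_M$, and the gradual unfreezing schedule $S_k=[s_k]$ satisfies $\F_k=z_k-z_0$ for all $k\le M$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $z_*=K\sigma^2/(K-N)$. For interpolating sizes we have $b_s\sigma^2\ge a_sz_*$, and the summands in \eqref{eq:total} and \eqref{eq:Psi} are nonnegative. Hence $\Psi(z,S)\ge z+a_s(z_*-z)$, with equality for $S=[K]$. It follows that
\begin{equation}\label{eq:cases}
\begin{aligned}
z\le z_*&\ \Longrightarrow\ z\le\psi(z)=\Psi(z,[K])\le z_*,\\
z>z_*&\ \Longrightarrow\ z_*<\psi(z)<z .
\end{aligned}
\end{equation}

Suppose first that $z_0\le z_*$. Then all $z_k\le z_*$, all $s_k=K$, and initialized training has $\Xi_k=z_k$. For any interpolating schedule, \eqref{eq:total} and induction give $\Xi_k\ge z_{k-1}+a(z_*-z_{k-1})\ge z_k$, since $a\ge n/K$. This proves both parts in this case.

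Now suppose that $z_0>z_*$, so that $z_k$ is strictly decreasing. We prove $\Xi_k\ge z_k$ by strong induction. If $\Xi_l\ge z_l$ for all $l<k$, then Lemma~\ref{lem:barrier} applies with $z=z_{k-1}$. In its notation, \eqref{eq:total} and \eqref{eq:bar1} give
\[
\Xi_k=(1-a)\Xi_{k-1}+b\sigma^2+(a+b)\,p_{k-1}(S_k^c)\ge\psi(z_{k-1})=z_k .
\]
This proves (i).

For (ii), the vector $a\xi_0+b\eta_0=a(\xi_0+\eta_0)+(b-a)\eta_0$ is nonincreasing. So $[s]$ is a best set of size $s$, and $\Psi(z_{k-1},[s_k])=z_k$. Adding the inequalities
\[
\Psi(z_{k-1},[s_k])\le\Psi(z_{k-1},[s_{k+1}]),\qquad \Psi(z_k,[s_{k+1}])\le\Psi(z_k,[s_k])
\]
gives $(n/s_{k+1}-n/s_k)(z_{k-1}-z_k)\le0$. Hence $s_{k+1}\ge s_k$. A coordinate frozen at task $k$ has therefore not been trained on tasks $1,\dots,k-1$. So \eqref{eq:total} reads $\Xi_k=\Psi(\Xi_{k-1},[s_k])$, and $\Xi_k=z_k$ follows by induction.
\end{proof}

Under a ranking, Theorem~\ref{thm:main} shows that nothing is gained by rotating the trainable set, by refreezing parameters, or by accepting a worse intermediate model. The optimal magnitudes depend on the profile but not on the horizon. When the frozen coordinates carry no error, the real minimizer of \eqref{eq:sk} is \eqref{eq:he} with $\xi=z_{k-1}$ and $\eta=\sigma^2$. A permanently frozen block $U$, as in \cite{he}, is covered by deleting $U$ and adding $\eta_0(U)$ to $\sigma^2$.

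\begin{remark}
Condition \eqref{eq:A} cannot simply be dropped. Take $\sigma=0$, $\theta_0=0$, $w_0=\mathbf 1$, $w_1=w_2=\epsilon\mathbf 1$ and $K\ge2n+4$. On average, an update moves each trained coordinate a fraction $a$ of the way to $\epsilon$. Every interpolating schedule therefore has
\[
\F_2=-2\epsilon\big(2n-a_{|S_1|}a_{|S_2|}|S_1\cap S_2|\big)+O(\epsilon^2).
\]
For small $\epsilon>0$, the optimal sets are disjoint.
\end{remark}

The next theorem decides when freezing helps at all. It needs no ranking.

\begin{theorem}\label{thm:iff}
Let Assumption A hold, or let $M=1$ with arbitrary tasks. Some interpolating schedule has smaller $\F_M$ than initialized training if and only if
\begin{equation}\label{eq:iff}
\min_i\Big[\xi_{0,i}+\frac{K-1}{K-1-N}\Big(\eta_{0,i}+\frac{\sigma^2}{K-N}\Big)\Big]<\frac1K\sum_{i=1}^K\xi_{0,i}.
\end{equation}
In that case it is enough to freeze one parameter during the first task.
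\end{theorem}

\begin{proof}
For an interpolating set of size $s$, \eqref{eq:Psi} gives
\begin{equation}\label{eq:diff}
\Psi(z,S)-\Psi(z,[K])=\frac ns\sum_{i\notin S}\Big[\xi_{0,i}+\frac{s}{s-N}\Big(\eta_{0,i}+\frac{\sigma^2}{K-N}\Big)-\frac zK\Big].
\end{equation}
Also $\F_1=\Psi(z_0,S_1)-z_0$ for arbitrary tasks, by \eqref{eq:fixed}.

If \eqref{eq:iff} holds at coordinate $i$, then $S_1=[K]\setminus\{i\}$ gives a smaller $\F_1$ than $S_1=[K]$. Training all parameters afterwards preserves the strict advantage, because $\Psi(\cdot,[K])$ is strictly increasing.

Suppose \eqref{eq:iff} fails. Since $s/(s-N)$ decreases in $s$, every summand of \eqref{eq:diff} is nonnegative for $z\le z_0$. This settles $M=1$. Under Assumption A, it shows together with \eqref{eq:cases} that $\psi(z)=\Psi(z,[K])$ for all $z\le\max(z_0,z_*)$. Every $z_k$ lies in this range. Initialized training therefore attains the bound of Theorem~\ref{thm:main}(i).
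\end{proof}

If all coordinates have the same profile, \eqref{eq:iff} fails however close the tasks are. The benefit that \cite{he} attributes to nearby tasks thus also requires an uneven profile. Furthermore, under Assumption A, initialized training has $\F_M\ge0$ exactly when $z_0\le z_*$, and it is then optimal among interpolating schedules. In these models, interpolating freezing helps only by accelerating backward transfer. The following corollary measures the acceleration when there are many redundant parameters.

\begin{corollary}\label{cor:growth}
In model (E1), fix $n$, $\sigma>0$ and a ranked profile that vanishes outside the first $k_0$ coordinates and has $\Xi_0>\sigma^2$. Let $M\to\infty$ with $K\ge nM$, and put $\F_\infty=\sigma^2-\Xi_0$. The optimal interpolating schedule satisfies
\[
s_M\sim\frac{nM}{2},\qquad \F_M-\F_\infty\sim\frac{4N\sigma^2}{nM}.
\]
The best fixed interpolating set, even when it is chosen for the horizon $M$, satisfies
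\[
\F_M-\F_\infty\sim\frac{N\sigma^2\ln M}{nM}.
\]
\end{corollary}

\begin{proof}
First ignore the constraint $s\le K$. With $\epsilon=z-\sigma^2$,
\begin{equation}\label{eq:f}
\Psi(z,[s])-\sigma^2\ge f(\epsilon,s):=\Big(1-\frac ns\Big)\epsilon+\frac ns\cdot\frac{N\sigma^2}{s-N},
\end{equation}
with equality for $s\ge k_0$. For $\epsilon>0$, the value $f(\epsilon,s)$ tends to $\epsilon$ from below as $s\to\infty$, so the minimum over $s$ is attained. The numbers $\epsilon_k=z_k-\sigma^2$ are positive and decreasing. Comparison with any fixed large $s$ gives $\lim\epsilon_k\le N\sigma^2/(s-N)$, so $\epsilon_k\to0$.

The function $f(\epsilon,\cdot)$ decreases and then increases. Its minimizer is $N/(1-\sigma/\sqrt z)$, which is asymptotic to $2N\sigma^2/\epsilon$ as $\epsilon\to0$. Along the recursion this point eventually exceeds $k_0+1$, and $s_k$ is then one of its integer neighbors. Hence $s_k\sim2N\sigma^2/\epsilon_{k-1}$, and substitution in \eqref{eq:f} gives $\epsilon_{k-1}-\epsilon_k\sim n\epsilon_{k-1}^2/(4N\sigma^2)$. Thus $1/\epsilon_k-1/\epsilon_{k-1}\to n/(4N\sigma^2)$, which gives the first two asymptotics. They also show that $s_1\le\dots\le s_M\le K$ for large $M$, so the constraint is inactive.

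For a fixed set of size $s$, put $\beta=(1-n/s)^M$. By \eqref{eq:total},
\[
\F_M-\F_\infty\ge\beta\epsilon_0+(1-\beta)\frac{N\sigma^2}{s-N},
\]
with equality if the set contains $[k_0]$. The choice $s=\lceil nM/\ln M\rceil$ has $\beta=O(1/M)$ and gives the upper bound.

For the lower bound, fix $c>1$. If $s\ge cnM/\ln M$, then $\beta\ge M^{-1/c-o(1)}$, and the first term is of larger order than $(\ln M)/M$. Otherwise $\beta\le M^{-1/c}$, and the second term is at least $(1-o(1))N\sigma^2\ln M/(cnM)$. Let $c\downarrow1$.
\end{proof}

Finally we drop the requirement that every task be fitted, and allow small and empty trainable sets at any time. For $|B|\le n-2$ define
\begin{equation}\label{eq:flat}
t_k(B)=\frac{\sigma^2+\eta_k(B^c)}{n-1-|B|},\qquad
R_k(B)=\xi_k(B^c)+|B|\,t_k(B),\qquad
\Xi_k^\flat=\min_{|B|\le n-2}R_k(B).
\end{equation}
By \eqref{eq:total}, $\Xi_k^\flat$ is the least value of $\Xi$ that one further update on a small set could reach. Taking $B=\emptyset$ shows that $\Xi_k^\flat\le\Xi_k$.

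\begin{lemma}\label{lem:small}
Let Assumption A hold. If $S_k$ is small, then $\Xi_k^\flat\ge\Xi_{k-1}^\flat$. If $S_k$ is interpolating and $z\le\min_{l<k}\Xi_l^\flat$, then $\Xi_k^\flat\ge\psi(z)$.
\end{lemma}

The proof is in Appendix~\ref{app:small}. The lemma implies that a small set is needed only on the first task.

\begin{theorem}\label{thm:all}
Let Assumption A hold. Put $\bar\psi(z)=\min(z,\psi(z))$, $\bar z_1=\min(\Xi_0^\flat,z_1)$ and $\bar z_k=\bar\psi(\bar z_{k-1})$. Every schedule satisfies $\F_k\ge\bar z_k-z_0$ for $1\le k\le M$.

If $\xi_{0,i}$ and $\eta_{0,i}$ are both nonincreasing in $i$, one schedule attains all these bounds. Its first set is the small or interpolating prefix $[s]$ that minimizes $\Psi(z_0,[s])$. If $\bar z_1\le K\sigma^2/(K-N)$, all later sets are empty. Otherwise each later $S_k$ is the interpolating prefix that minimizes $\Psi(\bar z_{k-1},[s])$, and the schedule is a gradual unfreezing.
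\end{theorem}

\begin{proof}
The map $\bar\psi$ is increasing, and it is bounded above by both $\psi$ and the identity. If $S_1,\dots,S_k$ are all interpolating, Theorem~\ref{thm:main} gives $\Xi_k\ge z_k\ge\bar z_k$.

In general, let $c_l$ be the number of interpolating sets among the first $l$, and let $\omega_l$ be the $c_l$-fold iterate of $\bar\psi$ at $\Xi_0^\flat$. The sequence $\omega_l$ is nonincreasing. Strong induction, using Lemma~\ref{lem:small} with $z=\omega_{l-1}$, gives $\Xi_l^\flat\ge\omega_l$. If one of the first $k$ sets is small, then $c_k\le k-1$, and so $\Xi_k\ge\omega_k\ge\bar z_k$.

Under the ordering hypothesis, a prefix is best for every size. Since $\Psi(z,B)=R_0(B)$ for small $B$, the first update gives $\Xi_1=\bar z_1$. If $\bar z_1\le z_*$, then \eqref{eq:cases} gives $\bar z_k=\bar z_1$ for all $k$, and empty sets attain this.

If $\bar z_1>z_*$, then $\bar z_k=\psi(\bar z_{k-1})<\bar z_{k-1}$ for $k\ge2$. Also $z_0\ge\bar z_1>z_*$, so $\bar z_1\le z_1<z_0$. The interpolating sizes are therefore nondecreasing, as in the proof of Theorem~\ref{thm:main}(ii). A small first prefix is contained in all of these sets. The schedule is nested, and \eqref{eq:total} gives $\Xi_k=\bar z_k$.
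\end{proof}

The ordering hypothesis holds in (E3), and in (E1) and (E2) when the $\nu_i$ are equal. For these models, Theorem~\ref{thm:all} gives the exact optimum over all schedules.

\section{Implications on Practical CL}

We state the optimal rule as an algorithm, show that it tolerates an inexact profile, and evaluate it on an example.

\subsection{Gradual Unfreezing Algorithm}

The ranking has a reading in terms of gradients. We have
\[
\tfrac12(\xi_{0,i}+\eta_{0,i})=\E\big[(\theta_{0,i}-w_{0,i})(\theta_{0,i}-w_{1,i})\big],
\]
and the two factors are proportional to the $i$-th partial derivatives of the old and new population losses. Parameters are thus released in decreasing order of gradient agreement. The hybrid method of \cite{he} compares whole gradients. Theorem~\ref{thm:iff} shows that their distribution across coordinates also matters.

\begin{algorithm}[H]
\caption{Optimal Gradual Unfreezing}\label{alg}
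\begin{algorithmic}
\STATE \textbf{Input:} checkpoint $\theta_0$, ranked profile $(\xi_0,\eta_0)$, $\sigma^2$, $n$
\STATE Number the parameters by rank and set $z\leftarrow\sum_i\xi_{0,i}$
\FOR{$k=1$ \textbf{to} $M$}
\STATE $s\leftarrow$ the largest minimizer of $\Psi(z,[s])$ over $n+2\le s\le K$
\STATE Fit task $k$ by Rule A with trainable set $[s]$
\STATE $z\leftarrow\Psi(z,[s])$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Computing the schedule takes $O(K\log K+KM)$ operations.

\subsection{Inexact Profiles}

\begin{proposition}
In model (E1), run Algorithm~\ref{alg} with estimates $(\hat g,\hat\nu,\hat\sigma^2)$ that define a ranked profile. Suppose that each estimate lies between $c_1>0$ and $c_2$ times its true value. Then $\E\|\theta_M-w_0\|^2$ is at most $c_2/c_1$ times its minimum over all interpolating schedules. The true profile need not be ranked.
\end{proposition}

\begin{proof}
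Write $e_k=e_k(w_0)$. In (E1), \eqref{eq:rec} gives $\eta_k=e_k+\nu$, and $e_{k,i}=\mu e_{k-1,i}+(a-\lambda)\nu_i+\tau_k$ on $S_k$. For each schedule, the final error is therefore linear in $(g,\nu,\sigma^2)$ with nonnegative coefficients. Its value at the estimates lies between $c_1$ and $c_2$ times its true value. By Theorem~\ref{thm:main}, the algorithm minimizes the value at the estimates, and the claim follows.
\end{proof}

\subsection{Numerical Analysis}

Table~\ref{tab} evaluates the exact formulas for identical tasks with $K=200$, $n=10$ and $\sigma=1$. The checkpoint has squared error $9$, all of it in $12$ coordinates. The best magnitude for one update is $17$. If it is kept, the error never falls below $17/6\approx2.83$. The optimal schedule passes that level on the fourth task.

\begin{table}[ht]
\centering
\caption{Expected error on the old task after $k$ new tasks, computed from \eqref{eq:total}.}\label{tab}
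\begin{tabular}{lccccc}
\toprule
$k$&1&2&3&4&5\\
\midrule
Initialized training&8.60&8.23&7.87&7.53&7.20\\
Frozen training, $s=17$&5.37&3.88&3.26&3.01&2.91\\
Gradual unfreezing&5.37&3.79&2.98&2.50&2.19\\
\midrule
Optimal magnitude $s_k$&17&19&23&26&30\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We extended the optimal update magnitude from one update of a prescribed block to arbitrary freezing schedules over any number of tasks. Under Assumption A, a scalar recursion bounds every schedule, and a test on one parameter decides whether interpolating freezing helps. Under a ranking of the parameters, gradual unfreezing attains the bound at every horizon. The analysis is confined to linear models with isotropic Gaussian features, and we report no experiments on deep networks. The exact optimum for unranked profiles remains open, as does the optimum over schedules that adapt to the observed data.

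\appendices

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

Condition on $\theta_{k-1}$ and the true parameters. Put $S=S_k$, $x=w_k-\theta_{k-1}$ and $\Delta=\theta_k-\theta_{k-1}$. Let $Z\in\mathbb R^{s\times n}$ consist of the rows of $X_k$ indexed by $S$. Then $y_k-X_k^\top\theta_{k-1}=Z^\top x_S+\varepsilon'$, where $\varepsilon'\sim\mathcal N(0,\rho I_n)$ is independent of $Z$ and $\rho=\sigma^2+\|x_{S^c}\|^2$. We use the inverse Wishart mean: a standard Gaussian $j\times l$ matrix $G$ with $l\ge j+2$ satisfies $\E(GG^\top)^{-1}=I_j/(l-j-1)$.

If $S$ is small, then $\Delta_S=x_S+(ZZ^\top)^{-1}Z\varepsilon'$. The second term is centered with covariance $\rho I/(n-s-1)=(b\rho/s)I$.

If $S$ is interpolating, then $\Delta_S=Px_S+Z(Z^\top Z)^{-1}\varepsilon'$, where $P$ is a uniformly random orthogonal projection of rank $n$ in $\mathbb R^s$. The second term is centered given $Z$. Its covariance is rotation invariant with trace $b\rho$, so it again equals $(b\rho/s)I$.

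For the first term, $\E P=aI$. For a unit vector $u$, invariance under the orthogonal maps fixing $u$ gives $\E[Puu^\top P]=\alpha_1uu^\top+\alpha_2I$. The variable $u^\top Pu$ has the $\mathrm{Beta}(n/2,(s-n)/2)$ law, so
\[
\alpha_1+s\alpha_2=\E\,u^\top Pu=\frac ns,\qquad
\alpha_1+\alpha_2=\E(u^\top Pu)^2=\frac{n(n+2)}{s(s+2)} .
\]
Hence $\alpha_1=a-\lambda$ and $\alpha_2=\lambda/s$.

In both regimes, every $i\in S$ therefore satisfies
\[
\E\Delta_i=ax_i,\qquad \E\Delta_i^2=(a-\lambda)x_i^2+\frac{\lambda\|x_S\|^2+b\rho}{s}.
\]
With $c=\theta_{k-1,i}-v_i$, we have $c^2+2acx_i+ax_i^2=(1-a)c^2+a(w_{k,i}-v_i)^2$. Expanding $\E(c+\Delta_i)^2$ and removing the conditioning gives \eqref{eq:step}. \hfill$\square$

\section{Proof of Lemma~\ref{lem:small}}\label{app:small}

Write $S=S_k$. Unprimed quantities refer to time $k-1$ and primed quantities to time $k$. Fix a small set $B$. We bound $R'(B)$ from below.

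\emph{Small $S$.} Both sides of the claim are continuous in $\sigma$, so we may assume $\sigma>0$. By \eqref{eq:flat}, for any set $C$ and any $t>0$,
\begin{equation}\label{eq:obs}
(n-1-|C|)\,t\ge\sigma^2+\eta(C^c)\quad\Longrightarrow\quad \xi(C^c)+|C|\,t\ge\Xi^\flat .
\end{equation}
Indeed, the hypothesis forces $|C|\le n-2$ and $t\ge t(C)$.

Let $t_1=t(S)$, $t_2=t'(B)$ and $D=S\cup B$. By \eqref{eq:rec}, $\xi_i'=t_1\le\eta_i'$ on $S$. Hence
\[
R'(B)=\xi(D^c)+|S\setminus B|\,t_1+|B|\,t_2 .
\]

If $t_2\le t_1$, then $(n-1-|B|)t_2=\sigma^2+\eta'(B^c)\ge\sigma^2+\eta(D^c)+|S\setminus B|\,t_2$. So \eqref{eq:obs} applies to $(D,t_2)$, and $R'(B)\ge\xi(D^c)+|D|\,t_2\ge\Xi^\flat$.

If $t_2>t_1$, let $C=S\cup\{i\in B:\xi_i>t_1\}$. Since $\eta\ge\xi$, we have $(n-1-|S|)t_1=\sigma^2+\eta(S^c)\ge\sigma^2+\eta(C^c)+|C\setminus S|\,t_1$. So \eqref{eq:obs} applies to $(C,t_1)$. As $\xi_i\le t_1$ on $D\setminus C$,
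\[
R'(B)\ge\xi(D^c)+|D|\,t_1\ge\xi(C^c)+|C|\,t_1\ge\Xi^\flat .
\]

\emph{Interpolating $S$.} Let $s=|S|$, $j=|B|$, $t=t(B)$ and $t'=t'(B)$. Since $z\le\Xi_l^\flat\le\Xi_l$ for $l<k$, Lemma~\ref{lem:barrier} applies. Take $p=p_{k-1}$ and $m$ from it.

We have $\eta'_i\ge\mu\eta_i+\tau_k$ on $S$, and $\eta_i'\ge\mu\eta_i$ elsewhere. Therefore
\[
t'\ge\mu t+\tau_k\,\frac{s-j}{n-1-j}\ge\mu t+\frac{\tau_k}{a}.
\]
For $i\in B\cap S$, \eqref{eq:rec} and $\eta\ge\xi$ give $\xi_i'\le\mu\xi_i+\tau_k$, so $t'-\xi_i'\ge\mu(t-\xi_i)$. For $i\in B\setminus S$, \eqref{eq:bar2} and $\eta_i\ge\max(\xi_i,p_i)$ give
\[
(t'-\xi_i')+(a\xi_i+b\eta_i)\ge\mu(t-\xi_i)+\frac{\tau_k}a+(b-\lambda)\eta_i\ge\mu(t-\xi_i)+(a+b)\min(p_i,m).
\]
For $i\notin B\cup S$, we have $a\xi_i+b\eta_i\ge(a+b)\min(p_i,m)$.

Now $R'(B)=\Xi'+\sum_{i\in B}(t'-\xi_i')$ and $\sum_{i\in B}(t-\xi_i)=R(B)-\Xi$. Substituting \eqref{eq:total} for $\Xi'$ and using the three bounds gives
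\[
R'(B)\ge\lambda\,\Xi+\mu R(B)+b\sigma^2+(a+b)\sum_{i\notin S}\min(p_i,m).
\]
Both $\Xi$ and $R(B)$ are at least $\Xi^\flat\ge z$, and $\lambda+\mu=1-a$. So \eqref{eq:bar1} gives $R'(B)\ge\psi(z)$. \hfill$\square$

\end{document}
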